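# Testing Sparse Differences between Dense Nonparanormal Graphical Models with False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Edgewise tests for a change in partial correlation between two nonparanormal graphical models usually require every node to have degree $o(\sqrt n/\log p)$. We show that no sparsity of the two networks is needed when their difference is sparse. Suppose that the sample sizes are of order $n$ and that the latent correlation matrices have eigenvalues bounded away from zero and infinity. Let the differential network have $D$ edges and maximum degree $d$, and put $L=\log(p\vee n)$. We construct a rank-based statistic, computable in polynomial time, that is asymptotically normal and detects changes of order $n^{-1/2}$ whenever $(d+\sqrt D+\log n)L=o(\sqrt n)$. If the two tested nodes have degrees $o(n/L)$, suitable tuning gives the local power of the Gaussian oracle test. With $L^{3/2}$ in place of $L$ in the first condition, we obtain asymptotic false discovery rate control. For sufficiently large $p$, a lower bound shows that the restriction on $d$ has the optimal order and that the restriction on $D$ is optimal up to a factor $L^2$.

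**Keywords:** differential network; nonparanormal graphical model; partial correlation; dense precision matrix; false discovery rate control

## 1. Background

A disease may alter a small part of a gene network that is itself highly connected. It is then reasonable to assume that the change is sparse, but not that the network is.

Most available tests assume that the network is sparse. For Gaussian graphical models, Xia et al. (2015) [1] compared precision matrices and Liu (2017) [2] compared partial correlations, both with false discovery rate (FDR) control. Zhang (2020) [3] adapted Liu's test to the following model of Liu et al. (2009) [4].

**Definition 1.** *A random vector $Y\in\mathbb R^p$ is nonparanormal with latent correlation matrix $\Sigma$ if $X=(f_1(Y_1),\dots,f_p(Y_p))^T\sim N(0,\Sigma)$ for some strictly increasing functions $f_1,\dots,f_p$.*

The main result of [3], Equation (6) there, states that a bias-corrected residual covariance computed from Winsorized scores has the limiting law of its Gaussian oracle. The differential test subtracts two such statistics. The result assumes, among other things, that the nodewise regressions are estimated with error $o(n^{-1/4})$. For the lasso on a graph of maximum degree $s$, this amounts to $s\log p=o(\sqrt n)$. Barber and Kolar (2018) [5] obtained rank-based inference under this scaling, and Ren et al. (2015) [6] showed that it cannot be improved in order for a single network. Zhao (2026) [7] recently proved a second-order entrywise approximation of the normal-score correlation matrix by its oracle, with applications to sparse estimation.

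A second line of work estimates a sparse difference of precision matrices directly [8–10]. For edgewise inference, Kim et al. (2021) [11] debiased a density-ratio estimator. They allow dense networks, but need a consistent estimate of a row of an inverse Hessian, which they obtain from its approximate sparsity. Hellstern et al. (2026) [12] use a similar condition for spectral networks. They point out that it is governed by the individual networks, and that the role of such conditions is unsettled even for two independent samples.

In this paper we prove a limit theorem for the hypothesis of [2,3] that assumes sparsity of the differential network only. To our knowledge, it is the first such theorem for $p\gg n$, even for Gaussian data. Because of the lower bound in [6], we work with a two-class statistic from the start.

We write $\|x\|_q$ for the $\ell_q$ norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and entrywise maximum norms, and $\langle Q,S\rangle=\operatorname{tr}(Q^TS)$. The standard basis vectors are $e_a$, and $\Phi$ is the standard normal distribution function.

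For $k=1,2$, we observe independent samples of $n_k$ i.i.d. nonparanormal vectors with latent correlation matrix $\Sigma^{(k)}$. The transformations are unknown and may differ between the classes. Let $\Omega^{(k)}=(\omega^{(k)}_{ij})$ be the inverse of $\Sigma^{(k)}$, and for $i\ne j$ put
$$\rho^{(k)}_{ij}=-\omega^{(k)}_{ij}\big/\sqrt{\omega^{(k)}_{ii}\omega^{(k)}_{jj}},\qquad \delta_{ij}=\rho^{(1)}_{ij}-\rho^{(2)}_{ij}.$$
We test $H_{0ij}:\delta_{ij}=0$ for $i<j$. The differential network $\{(i,j):\delta_{ij}\neq0\}$ has $D$ edges and maximum degree $d$, and $s$ is the largest degree in the two individual networks. Set $n=\min(n_1,n_2)$ and $L=\log(p\vee n)$. Throughout, for a constant $M$, we assume
$$M^{-1}\le\lambda_{\min}(\Sigma^{(k)})\le\lambda_{\max}(\Sigma^{(k)})\le M,\qquad n_k\le Mn,\qquad k=1,2.\tag{1}$$

Section 2 constructs the test and states the main results. Section 3 examines the sharpness of the conditions, and Section 4 discusses limitations. Proofs are in the appendices.

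## 2. Statistical Methods

### 2.1. Winsorized Scores for the Latent Gaussian Variables

The method has two tuning parameters, a positive integer $m\le n/6$ and a number $A\ge1$. Put
$$\lambda_0=\sqrt{L/m},\qquad \lambda=A\lambda_0 .$$
Split class $k$ into blocks $\mathcal I_1,\dots,\mathcal I_5$ of sizes $m,m,2m,m$ and $N_k=n_k-5m$.

Let $\tilde F_a$ be the empirical distribution function of coordinate $a$ on $\mathcal I_1$, clipped to $[\lambda_0^2,1-\lambda_0^2]$. This is the estimator of [4] with a different truncation level. Replace each remaining observation $Y$ of that class by the score vector $Z$ with $Z_a=\Phi^{-1}(\tilde F_a(Y_a))$. Let $S_k^\dagger$, $S_k^\circ$ and $S_k$ be the sample covariance matrices of the scores on $\mathcal I_2$, $\mathcal I_4$ and $\mathcal I_5$, with the block size as divisor.

These matrices estimate a rescaled latent covariance,
$$\Sigma_k=\Lambda_k\Sigma^{(k)}\Lambda_k,\qquad \Lambda_k=\operatorname{diag}\{\operatorname{cov}(Z_a,X_a\mid\mathcal I_1)\}_{a\le p}.$$
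Rescaling leaves partial correlations unchanged. Define
$$\Omega_k=\Sigma_k^{-1},\qquad \Theta_k=\operatorname{diag}(\Omega_k)^{1/2},\qquad E=\Theta_1\Theta_2^{-1},\qquad \Gamma=E\Omega_2-\Omega_1E^{-1},$$
and write $E_a$ for the diagonal entries of $E$. Direct calculation gives
$$\Gamma_{aa}=0,\qquad \Gamma_{ij}=b_{ij}\delta_{ij},\qquad b_{ij}=\sqrt{(\Omega_1)_{ii}(\Omega_2)_{jj}},\tag{2}$$
and
$$\Sigma_1E-E^{-1}\Sigma_2=\Sigma_1\Gamma\Sigma_2.\tag{3}$$
Thus $\Gamma$ is supported exactly on the differential network.

The analogue of (3) with $E=I$ underlies the direct estimators in [8,9]. We need the additional unknown $E$ because $\Omega^{(2)}-\Omega^{(1)}$ can be dense even when only one partial correlation changes.

### 2.2. Balancing Weights for a Single Class

We do not try to estimate a dense $\Omega_k$. We only seek a vector $u$ of bounded length such that $\|\Sigma_ku-e_i\|_\infty=O(\lambda)$. Javanmard and Montanari [13] impose this constraint with the sample covariance matrix. We need it for the population matrix, and obtain it by an approachability argument [14] with an exponential potential [15].

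Pair the scores in $\mathcal I_3$, and let $\zeta_1,\dots,\zeta_m$ be the differences within pairs divided by $\sqrt2$. Fix a node $i$, set $\vartheta=A^{-1/2}$ and $z_0=0$, and for $t=1,\dots,m$ compute
$$
\begin{aligned}
w_t&=\sinh(\lambda_0z_{t-1})\quad\text{(coordinatewise)},\\
x_t&=\begin{cases}(1+\vartheta)\,w_{t,i}\,w_t/(w_t^TS_k^\dagger w_t)&\text{if }-w_{t,i}>\lambda\|w_t\|_1,\\0&\text{otherwise,}\end{cases}\\
z_t&=z_{t-1}+\zeta_t\zeta_t^Tx_t-e_i .
\end{aligned}\tag{4}
$$
The output is $m^{-1}\sum_tx_t$. Call it $u_i$ in class 1 and $v_i$ in class 2. Let $U$ and $V$ have these columns, and put $\hat R_1=I-S_1U$ and $\hat R_2=I-S_2V$.

### 2.3. Asymptotic Results for Two Classes

For $x,y>0$, let
$$\psi(x,y,z)=\frac{z+\sqrt{z^2+4xy}}{2x}$$
be the positive solution $t$ of $xt-y/t=z$. Given a candidate $G$ for $\Gamma$, define diagonal matrices $\tilde E(G)$, $\hat E(G)$ and matrices $\Pi(G)$, $F(G)$ by
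$$
\begin{aligned}
\tilde E_a(G)&=\psi\big((S_1^\circ)_{aa},(S_2^\circ)_{aa},(S_1^\circ GS_2^\circ)_{aa}\big),\\
\Pi(G)&=-\hat R_1^T\tilde E(G)V+U^T\tilde E(G)^{-1}\hat R_2+\hat R_1^TG+G\hat R_2-\hat R_1^TG\hat R_2,\\
\hat E_a(G)&=\psi\big(V_{aa},U_{aa},-\Pi_{aa}(G)\big),\\
F(G)&=\hat E(G)V-U^T\hat E(G)^{-1}+\Pi(G).
\end{aligned}\tag{5}
$$
The first line solves the diagonal of the sample version of (3). The other lines come from multiplying that equation by $U^T$ on the left and by $V$ on the right.

We solve for $\Gamma$ by iterative hard thresholding (cf. [16]). Let $t_*=\lceil\log_2n\rceil$, $\tau_t=2^{t_*-t}\lambda$ and $G_0=0$. Obtain $G_t$ from $F(G_{t-1})$ by setting to zero all entries of absolute value at most $\tau_t$. Then put
$$\tilde\Gamma=G_{t_*},\qquad \hat\Gamma=F(\tilde\Gamma),\qquad\hat E=\hat E(\tilde\Gamma).$$

To standardize entry $(i,j)$, define
$$
\begin{gathered}
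W=e_ie_j^T-\frac{E_i^2V_{ij}}{E_i^2V_{ii}+U_{ii}}\,e_ie_i^T-\frac{U_{ji}}{E_j^2V_{jj}+U_{jj}}\,e_je_j^T,\\
B_1=E-\Gamma\Sigma_2,\qquad B_2=E^{-1}+\Gamma^T\Sigma_1,\qquad Q_1=UWV^TB_1^T,\qquad Q_2=B_2UWV^T .
\end{gathered}\tag{6}
$$
Let $\hat Q_k$ be $Q_k$ with $(E,\Gamma,\Sigma_1,\Sigma_2)$ replaced by $(\hat E,\tilde\Gamma,S_1,S_2)$. Write $\mathcal V(Q,S)=\tfrac12\operatorname{tr}[\{(Q+Q^T)S\}^2]$, which is the variance of $X^TQX$ for $X\sim N(0,S)$. The test statistic is
$$T_{ij}=\hat\Gamma_{ij}/\hat\sigma_{ij},\qquad \hat\sigma_{ij}^2=\sum_{k=1}^2\mathcal V(\hat Q_k,S_k)/N_k .$$
Quantities that are undefined for a particular sample may be assigned arbitrary values.

Our main result is stated in terms of
$$\kappa=d+\sqrt D+\log n,\qquad r_n=\sqrt n\,\kappa\lambda^2 .$$

**Theorem 1.** *Assume (1). There are positive constants $A_0,c,C$, depending only on $M$, such that the following hold for $A\ge A_0$.*

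*(a) If $r_n\le c$, then*
$$\max_{i<j}\ \sup_{t\in\mathbb R}\left|P\Big(T_{ij}-\frac{b_{ij}}{\hat\sigma_{ij}}\,\delta_{ij}\le t\Big)-\Phi(t)\right|\le Cr_n.\tag{7}$$
*Moreover, with probability at least $1-C/n$, we have $c\sqrt n\le b_{ij}/\hat\sigma_{ij}\le C\sqrt n$ for all $i<j$.*

*(b) Suppose that $r_n\to0$, $A\to\infty$, $m/n\to0$ and $\delta_{ij}=O(n^{-1/2})$. Suppose also that $\lambda\|\Omega^{(k)}e_a\|_1\to0$ for $a\in\{i,j\}$ and $k=1,2$. Then*
$$T_{ij}-\delta_{ij}\Big/\Big[\sum_{k=1}^2\frac{\{1-(\rho_{ij}^{(k)})^2\}^2}{n_k}\Big]^{1/2}\ \xrightarrow{D}\ N(0,1).\tag{8}$$

With $m=\lfloor n/6\rfloor$ and a fixed $A\ge A_0$, the error in (7) tends to zero whenever
$$d=o(\sqrt n/L),\qquad D=o(n/L^2),\qquad L=o(\sqrt n/\log n).\tag{9}$$
The degree $s$ does not appear. For example, both networks may be complete graphs on $p=n^{10}$ nodes, with $d=n^{0.49}$ and $D=n^{0.99}$.

The shift in (8) is that of the classical two-sample partial correlation test, run by an oracle who observes the latent Gaussian data and knows the regressions on the other $p-2$ variables. The tuning conditions of (b) can be met whenever (9) holds and nodes $i$ and $j$ have degrees $o(n/L)$ in both networks. Indeed, a node $a$ of degree $s_a$ has $\|\Omega^{(k)}e_a\|_1\le M\sqrt{s_a+1}$, so it suffices to take $m=\lfloor n/A\rfloor$ and let $A\to\infty$ slowly enough. Under (9), oracle behavior therefore extends from degrees $o(\sqrt n/L)$ to degrees $o(n/L)$, and only the two tested nodes are restricted.

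### 2.4. Multiple Testing with FDR Control

Let $P_{ij}=2\{1-\Phi(|T_{ij}|)\}$, $p_*=p(p-1)/2$ and $h_*=\sum_{l\le p_*}1/l$. For a fixed level $\alpha\in(0,1)$, we apply the rule of Benjamini and Yekutieli [17]. It rejects the hypotheses with the $\hat l$ smallest $p$-values, where
$$\hat l=\max\{l:P_{(l)}\le \alpha l/(p_*h_*)\}$$
and $\max\emptyset=0$.

**Theorem 2.** *Assume (1), $A\ge A_0$ and $r_n\sqrt L\to0$. Then $\limsup\mathrm{FDR}\le\alpha$. Moreover, for a constant $C$ depending only on $M$ and $\alpha$, all pairs with $|\delta_{ij}|\ge C\sqrt{L/n}$ are rejected with probability tending to one.*

For $m=\lfloor n/6\rfloor$ and fixed $A$, the condition reads $(d+\sqrt D+\log n)L^{3/2}=o(\sqrt n)$. We need neither weak dependence among the statistics nor a minimum number of strong signals.

## 3. Sharpness of the Sparsity Conditions

When both networks are very sparse, $D$ can be arbitrary. This is the regime of [2,3,5]. For completeness, we record that the usual debiased estimator [18] covers it with our scores; we claim no novelty for this step.

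In class $k$, let column $a$ of $\check U$ minimize $\|u\|_1$ subject to $\|S_k^\dagger u-e_a\|_\infty\le\lambda$, as in [19]. Let $\check\rho^{(k)}_{ij}$ be the partial correlation computed from $\check\Omega=\check U+\check U^T-\check U^TS_k\check U$.

**Proposition 1.** *Assume (1), $A\ge A_0$ and $\sqrt n(s+\log n)\lambda^2\to0$. Then*
$$\sqrt{N_k}\,\big(\check\rho^{(k)}_{ij}-\rho^{(k)}_{ij}\big)\big/\{1-(\rho^{(k)}_{ij})^2\}\xrightarrow{D}N(0,1).$$

Hence one of the two constructions gives a root-$n$ test whenever
$$\{\min(s,\,d+\sqrt D)+\log n\}L=o(\sqrt n).$$
The next result shows that $\min(s,d+\sqrt D)$ is the right measure of sparsity. Let $\mathcal P(s,d,D)$ be the set of pairs of models satisfying (1) whose three sparsity parameters are at most $s$, $d$ and $D$.

**Theorem 3.** *Let $M\ge5$, $3\le d\le s$ and $2d\le D\le p/2$. There is a constant $c>0$, depending only on $M$, such that for*
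$$\epsilon_n=c\min\left\{1,\ \frac{d\log(1+p/d^2)+\min(s,\sqrt D)}{n}\right\},$$
*every test satisfies*
$$\sup_{\mathcal P(s,d,D):\ \delta_{12}=0}P(\text{reject})+\sup_{\mathcal P(s,d,D):\ |\delta_{12}|\ge\epsilon_n}P(\text{accept})\ge\frac12 .$$
*This remains true when the data are known to be Gaussian.*

In this parameter range, if $p\ge d^2$, uniform detection of changes of order $n^{-1/2}$ requires $\min(s,d+\sqrt D)=O(\sqrt n)$. If $s$ is unrestricted and $p\ge n\vee d^{2+\gamma}$ for a fixed $\gamma>0$, it requires $d=O(\sqrt n/L)$ and $D=O(n)$. The first condition in (9) then has the optimal order, and the second is optimal up to a factor $L^2$.

## 4. Discussion

Two facts drive Theorem 1. First, the recursion (4) balances the population covariance at rate $\lambda$ without estimating its inverse. Second, errors in the weights enter (5) through products with the errors in $\Gamma$ and $E$, which the sparse difference lets us control.

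The results have several limitations.

- The positive factor $b_{ij}$ is unknown. For dense networks, (7) gives tests and sign statements, but not confidence intervals for a large $\delta_{ij}$.
- Oracle power is proved only under the additional conditions of Theorem 1(b).
- We have not closed the factor $L^2$ in the condition on $D$, and we do not select adaptively between the statistics of Theorem 1 and Proposition 1.
- The Benjamini–Yekutieli rule is conservative.
- This study is theoretical. The constant $A_0$ is not optimized, and the cost of sample splitting at moderate $n$ has not been examined numerically.

## 5. Conclusions

For well-conditioned nonparanormal models with comparable sample sizes, a change in one partial correlation can be tested at the parametric rate under (9), however dense the two networks are. A slightly stronger condition gives FDR control over all pairs.

## Appendix A. Proof of Theorem 1

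Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$, and not on $A$ or $m$. Since $\sqrt n\lambda\ge1$, the hypothesis $r_n\le c$ makes $\kappa\lambda$ as small as we wish, and it forces $n$ to be large. Lemmas A1–A3 use only that $A$ is large and $\lambda\log n$ is small.

"With high probability" means with conditional probability at least $1-Ce^{-10L}$. We use $O(p^2+pm)$ such events, so all of them hold together with probability at least $1-C/n$. We write $\|x\|_\lambda=\|x\|_2+\lambda\|x\|_1$.

### A.1. The Scores

Fix a class and omit its subscript, so that $\Sigma=\Sigma_k$ and $\Lambda=\Lambda_k$.

**Lemma A1.** *On an event determined by $\mathcal I_1$, of probability at least $1-C/n$, the following hold conditionally on $\mathcal I_1$. We have $\|\Lambda-I\|\lesssim\lambda_0\sqrt{\log n}$ and $Z-\mathbb EZ=\Lambda X+\varrho$, where $\varrho$ is centered, uncorrelated with $X$, and satisfies*
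$$\|\operatorname{cov}(\varrho)\|\lesssim\lambda_0^2\log n.$$
*Furthermore, $\mathbb E\exp\{x^T(Z-\mathbb EZ)\}\le\exp(C\|x\|_2^2)$ for all $x$.*

**Proof.** By monotonicity of the transformations, $Z_a=g_a(X_a)$, where $g_a$ is $\Phi^{-1}$ applied to the clipped version of the empirical distribution function $\hat F_a$ of the latent variables. Apply Bernstein's inequality at the points $\Phi^{-1}(l/m)$ and use monotonicity between them. For all $a$ and all $x\le0$, this gives
$$|\hat F_a(x)-u|\lesssim\lambda_0\sqrt u+\lambda_0^2,\qquad u=\Phi(x).$$

Put $\bar u=u\vee\lambda_0^2$ and let $C_1$ be a large constant. If $u\ge C_1\lambda_0^2$, the clipped value is within $C\lambda_0\sqrt u\le u/2$ of $u$. Otherwise, both it and $\bar u$ lie in $[\lambda_0^2,C\lambda_0^2]$. Since $(\Phi^{-1})'(t)\lesssim1/t$ on $(0,3/4]$, in both cases
$$|g_a(x)-\Phi^{-1}(\bar u)|\lesssim\lambda_0/\sqrt{\bar u}\le1.$$
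The case $x\ge0$ is symmetric.

Clipping a standard normal variable at its $\lambda_0^2$ and $1-\lambda_0^2$ quantiles changes it by $O(\lambda_0^2)$ in mean square. Also $\int_0^{1/2}du/\bar u\lesssim\log n$. Therefore
$$|g_a(x)|\le|x|+C,\qquad \mathbb E\{g_a(X_a)-X_a\}^2\lesssim\lambda_0^2\log n.\tag{A1}$$

Following Lancaster [20], expand $g_a=\sum_{r\ge0}c_{ar}H_r$ in orthonormal Hermite polynomials. Then $\Lambda_{aa}=c_{a1}$, and (A1) gives
$$(c_{a1}-1)^2+\sum_{r\ge2}c_{ar}^2\lesssim\lambda_0^2\log n.$$
Let $\varrho$ collect the terms with $r\ge2$. Then
$$\operatorname{cov}(\varrho)=\sum_{r\ge2}\operatorname{diag}(c_{\cdot r})\,(\Sigma^{(k)})^{\circ r}\operatorname{diag}(c_{\cdot r}),$$
where $\circ r$ denotes the entrywise power. Entrywise multiplication by a correlation matrix does not increase the operator norm, so $\|(\Sigma^{(k)})^{\circ r}\|\le M$. This proves the bound on $\operatorname{cov}(\varrho)$.

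Theorem 1 of Chen et al. [21] implies the following. If $X$ is centered Gaussian with unit variances and covariance at most $MI$, then
$$\mathbb E\prod_ah_a(X_a)\le\prod_a\{\mathbb Eh_a(X_a)^M\}^{1/M}$$
for nonnegative measurable $h_a$. Take $h_a=\exp\{x_a(g_a-\mathbb Eg_a)\}$. By (A1), each factor on the right is at most $e^{Cx_a^2}$. ∎

From now on we condition on this event in both classes. The procedure is invariant under shifts of the scores, so we take $\mathbb EZ=0$. The eigenvalues of $\Sigma$ and of $\bar\Sigma=\operatorname{cov}(Z)=\Sigma+\operatorname{cov}(\varrho)$ are bounded away from zero and infinity. Consequently $E$, $E^{-1}$, $\Gamma$, $B_1$ and $B_2$ have bounded operator norms, and $b_{ij}\asymp1$.

**Lemma A2.** *Let $S$ be the sample covariance matrix of $N\ge m$ independent scores $Z_l$, and let $Q$ be fixed.*

*(a) The variable $Z^TQZ$ has sub-exponential norm $O(\|Q\|_*)$ and standard deviation $\mathcal V(Q,\Sigma)^{1/2}+O(\|Q\|_*\lambda_0\log n)$.*

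*(b) With high probability,*
$$\langle Q,S-\Sigma\rangle=\frac1N\sum_l(Z_l^TQZ_l-\mathbb EZ^TQZ)+O(\|Q\|_*\lambda_0^2\log n),$$
$$|\langle Q,S-\Sigma\rangle|\lesssim\lambda_0\|Q\|_F+\|Q\|_*\lambda_0^2\log n.$$
*In particular, $|x^T(S-\Sigma)y|\lesssim\lambda_0\|x\|_2\|y\|_2$ for fixed $x$ and $y$.*

*(c) With high probability, $|(x^TSx)^{1/2}-(x^T\bar\Sigma x)^{1/2}|\lesssim\|x\|_\lambda/A$ simultaneously for all $x$.*

**Proof.** (a) The vectors $Z$, $\Lambda X$ and $\varrho$ are sub-Gaussian with bounded constants. The first claim follows from the singular value decomposition of $Q$. For unit vectors $x,y$, splitting at $|y^TZ|=t$ gives
$$\mathbb E(x^T\varrho)^2(y^TZ)^2\le t^2\|\operatorname{cov}(\varrho)\|+Ce^{-ct^2}.$$
With $t^2=C\log n$, this is $O(\lambda_0^2\log^2n)$. The same holds with $\Lambda X$ in place of $Z$. Hence $Z^TQZ-(\Lambda X)^TQ\Lambda X$ has $L_2$ norm $O(\|Q\|_*\lambda_0\log n)$, and $\Lambda X\sim N(0,\Sigma)$.

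(b) The remainder in the first formula is $\langle Q,\operatorname{cov}(\varrho)\rangle-\bar Z^TQ\bar Z$. Lemma A1 bounds the first term, and the second has sub-exponential norm $O(\|Q\|_*/N)$.

For the average, let $\xi$ be a summand divided by $C\|Q\|_*$, so that $\mathbb Ee^{|\xi|}\le2$. Put $\nu=\operatorname{sd}(\xi)\vee n^{-1}$. Splitting at $|\xi|=4\log n$ gives, for integers $r\ge2$,
$$\mathbb E|\xi|^r\le(4\log n)^{r-2}\nu^2+2^{r+1}r!\,n^{-2}\lesssim r!\,\nu^2(4\log n)^{r-2}.$$
Bernstein's inequality bounds the average of the $\xi$'s by $C(\nu\lambda_0+\lambda_0^2\log n)$. Now use (a) and $\mathcal V(Q,\Sigma)\lesssim\|Q\|_F^2$.

(c) The matrix deviation inequality [22] states that an $N$-row matrix $\mathbf A$ with independent isotropic sub-Gaussian rows satisfies
$$\sup_{y\in\mathcal T}\big|\|\mathbf Ay\|_2-\sqrt N\|y\|_2\big|\lesssim \mathbb E\sup_{y\in\mathcal T}g^Ty+t\sup_{y\in\mathcal T}\|y\|_2$$
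with probability at least $1-2e^{-t^2}$. Here $\mathcal T$ is any bounded set, $g$ is standard Gaussian, and the constant depends on the sub-Gaussian norm.

Use the rows $\bar\Sigma^{-1/2}Z_l$, the set $\mathcal T=\bar\Sigma^{1/2}\{x:\|x\|_\lambda\le1\}$ and $t^2=10L$. The right side is $O(\sqrt L/\lambda)$, which is $O(1/A)$ after division by $\sqrt N$. Centering changes $(x^TSx)^{1/2}$ by at most $\|\bar Z\|_\infty\|x\|_1\lesssim\lambda_0\|x\|_1\le\|x\|_\lambda/A$. ∎

### A.2. The Weights

**Lemma A3.** *Let $u$ be the output of (4) for node $i$, and let $\omega=\Sigma^{-1}e_i$. With probability at least $1-C/n$, simultaneously for all $i$,*
$$\|u\|_\lambda\lesssim1,\qquad\|\Sigma u-e_i\|_\infty\lesssim\lambda,\qquad e_i^Tu\gtrsim1,\qquad\|u-\omega\|_2^2\lesssim\vartheta+\lambda\|\omega\|_1.$$

**Proof.** Condition on $S^\dagger$ satisfying Lemma A2(c). Consider a step with $x_t\neq0$, and write $w=w_t$. Then $\lambda\|w\|_1<|w_i|\le\|w\|_2$. Hence $w^TS^\dagger w/w^T\bar\Sigma w=1+O(1/A)$, which lies between $(1+\vartheta)^{-1}$ and $1+\vartheta$ for large $A$. As $w_i<0$, it follows that $w^T(\bar\Sigma x_t-e_i)\le0$.

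If instead $x_t=0$, then $w^T(\bar\Sigma x_t-e_i)=-w_i\le\lambda\|w\|_1$. Thus at every step
$$w_t^T(\bar\Sigma x_t-e_i)\le\lambda\|w_t\|_1.\tag{A2}$$
The same ratio bound and the inequality $w_i^2\le\omega_i\,w^T\Sigma w\le\omega_i\,w^T\bar\Sigma w$ give
$$x_t^T\bar\Sigma x_t\le(1+\vartheta)^2x_{t,i}\le(1+\vartheta)^4\omega_i.\tag{A3}$$
For $x_t\ne0$ we also have $\|x_t\|_1\lesssim|w_i|\|w\|_1/\|w\|_2^2\le1/\lambda$. Averaging over $t$ proves $\|u\|_\lambda\lesssim1$.

Given the past, the increment $z_t-z_{t-1}$ has mean $\bar\Sigma x_t-e_i$. By (A3), its coordinates have bounded sub-exponential norms. Let $\Upsilon_t=\sum_a\cosh(\lambda_0z_{t,a})$, so that $\|w_t\|_1\le\Upsilon_{t-1}$. From (A2) and
$$\cosh(x+y)\le\cosh x+y\sinh x+y^2e^{|y|}\cosh x,$$
we obtain
$$\mathbb E(\Upsilon_t\mid\text{past})\le(1+\lambda_0\lambda+C\lambda_0^2)\Upsilon_{t-1}.$$
Since $m\lambda_0^2=L$, this yields $\mathbb E\Upsilon_m\le p\,e^{(A+C)L}$. By Markov's inequality, $\|z_m\|_\infty/m\le(A+C)\lambda_0$ with high probability.

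Each coordinate of $z_m-m(\bar\Sigma u-e_i)$ is a sum of martingale differences whose conditional moment generating functions at $\pm\lambda_0$ are at most $e^{C\lambda_0^2}$. It is therefore $O(m\lambda_0)$ with high probability. Thus $\|\bar\Sigma u-e_i\|_\infty\lesssim\lambda$, and Lemma A1 lets us replace $\bar\Sigma$ by $\Sigma$.

By (A3), convexity and the Cauchy–Schwarz inequality,
$$4e_i^Tu\ge u^T\bar\Sigma u\ge(\bar\Sigma u)_i^2/\bar\Sigma_{ii}\gtrsim1.$$
Finally, (A3) gives $u^T\Sigma u\le(1+\vartheta)^4\omega_i$, so
$$(u-\omega)^T\Sigma(u-\omega)=u^T\Sigma u-\omega_i+2\omega^T(e_i-\Sigma u)\lesssim\vartheta+\lambda\|\omega\|_1.\qquad∎$$

Write $\Delta_k=S_k-\Sigma_k$, $\Delta_k^\circ=S_k^\circ-\Sigma_k$, $R_1=I-\Sigma_1U$ and $R_2=I-\Sigma_2V$. Given $\mathcal I_1$, the weights are independent of $\mathcal I_4$ and $\mathcal I_5$. Lemma A2(b) therefore gives $\|\Delta_1U\|_\infty+\|\Delta_2V\|_\infty\lesssim\lambda_0$. It follows that
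$$\|\hat R_k\|_\infty\lesssim\lambda,\qquad\sum_a|(\hat R_1)_{ai}V_{aj}|+\sum_a|U_{ai}(\hat R_2)_{aj}|\lesssim1.\tag{A4}$$
For example, the first sum is at most $\|R_1e_i\|_2\|v_j\|_2+\|\Delta_1u_i\|_\infty\|v_j\|_1$.

### A.3. The Map $F$

Let $J$ be the set of nodes incident to a differential edge, so that $|J|\le2D$. We use the identities
$$1/\psi(x,y,z)=\psi(y,x,-z),\qquad\partial_z\psi=(x+y/\psi^2)^{-1}.$$
When $x,y\asymp1$, the first two $z$-derivatives of $\psi$ and $1/\psi$ are bounded on the whole real line. This applies to both uses of $\psi$ in (5), by Lemmas A2 and A3.

**Lemma A4.** *With probability at least $1-C/n$, we have $\|\hat E(\Gamma)-E\|_\infty\lesssim\lambda$ and, for all $i\ne j$,*
$$F(\Gamma)_{ij}-\Gamma_{ij}=\langle Q_1,\Delta_1\rangle-\langle Q_2,\Delta_2\rangle+O(\kappa\lambda^2).$$
*Moreover, $\|F(\Gamma)-\Gamma\|_\infty\le\lambda/2$.*

**Proof.** *Step 1: the estimating equation.* By (3),
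$$\Psi:=S_1E-E^{-1}S_2-S_1\Gamma S_2=\Delta_1B_1-B_2^T\Delta_2-\Delta_1\Gamma\Delta_2.$$
Let $x,y$ be fixed vectors of bounded length. By Lemma A2(b),
$$\|\Gamma\Delta_2y\|_2\le\|\Gamma\|\,|J|^{1/2}\|\Delta_2y\|_\infty\lesssim\sqrt D\lambda_0.$$
The classes are independent. Applying Lemma A2(b) to $\Delta_1$, conditionally on class 2, therefore gives
$$x^T\Psi y=x^T(\Delta_1B_1-B_2^T\Delta_2)y+O(\sqrt D\lambda_0^2)=O(\lambda_0).\tag{A5}$$
We use this with $(x,y)=(u_i,v_j)$. We also use it with $x=y=e_a$ for the matrix $\Psi^\circ$ defined in the same way from $S_1^\circ$ and $S_2^\circ$.

*Step 2: the preliminary scales.* The number $E_a$ is obtained by adding $\Psi^\circ_{aa}$ to the third argument of $\psi$ in the definition of $\tilde E_a(\Gamma)$. Put $c_a=\{(\Sigma_1)_{aa}+(\Sigma_2)_{aa}/E_a^2\}^{-1}$. Taylor expansion gives
$$\tilde E_a(\Gamma)-E_a=-c_a\Psi_{aa}^\circ+O(\lambda_0^2),\qquad \tilde E_a(\Gamma)^{-1}-E_a^{-1}=c_aE_a^{-2}\Psi_{aa}^\circ+O(\lambda_0^2).$$
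Define
$$K=-\hat R_1^T\{\tilde E(\Gamma)-E\}V+U^T\{\tilde E(\Gamma)^{-1}-E^{-1}\}\hat R_2.$$
By (A4), for all $i,j$, including $i=j$,
$$K_{ij}=\sum_ah_a\Psi_{aa}^\circ+O(\lambda_0^2),\qquad h_a=c_a\{(\hat R_1)_{ai}V_{aj}+E_a^{-2}U_{ai}(\hat R_2)_{aj}\},$$
where $\|h\|_1\lesssim1$ and $\|h\|_2\lesssim\lambda$.

The vector $h$ does not depend on $\mathcal I_4$. By (A5),
$$\sum_ah_a\Psi^\circ_{aa}=\langle\operatorname{diag}(h)B_1^T,\Delta_1^\circ\rangle-\langle B_2\operatorname{diag}(h),\Delta_2^\circ\rangle+O(\sqrt D\lambda_0^2).$$
Both coefficient matrices have nuclear norm $O(1)$ and Frobenius norm $O(\lambda)$. Lemma A2(b) now gives $\|K\|_\infty\lesssim\kappa\lambda^2$.

*Step 3: the final scales.* Substitute $S_1U=I-\hat R_1$ and $S_2V=I-\hat R_2$ into $U^T\Psi V$. This gives the exact identity
$$EV-U^TE^{-1}+\Pi(\Gamma)=\Gamma+\Xi,\qquad\Xi=U^T\Psi V+K,$$
and Steps 1 and 2 show that $\|\Xi\|_\infty\lesssim\lambda_0+\kappa\lambda^2\lesssim\lambda$.

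Since $\Gamma_{aa}=0$, the diagonal of the identity says that $E_a=\psi(V_{aa},U_{aa},-\Pi_{aa}(\Gamma)+\Xi_{aa})$. Hence
$$\hat E_a(\Gamma)-E_a=-\frac{E_a^2\,\Xi_{aa}}{E_a^2V_{aa}+U_{aa}}+O(\lambda^2).$$
Consequently,
$$
\begin{aligned}
F(\Gamma)_{ij}-\Gamma_{ij}&=\Xi_{ij}+\{\hat E_i(\Gamma)-E_i\}V_{ij}-U_{ji}\{\hat E_j(\Gamma)^{-1}-E_j^{-1}\}\\
&=\langle W,\Xi\rangle+O(\lambda^2).
\end{aligned}
$$
The stated expansion follows from (A5) and (6). The last display is at most $C(\lambda_0+\kappa\lambda^2)\le\lambda/2$ in absolute value, because $A$ is large and $\kappa\lambda$ is small. The diagonal of $F$ vanishes by construction. ∎

**Lemma A5.** *On the preceding events, the following holds for every $G$ whose support is contained in that of $\Gamma$:*
$$\|F(G)-F(\Gamma)\|_\infty+\|\hat E(G)-\hat E(\Gamma)\|_\infty\lesssim\kappa\lambda\|G-\Gamma\|_\infty.$$

**Proof.** Put $H=G-\Gamma$ and $\epsilon=\|H\|_\infty$. The matrix $H$ has at most $2D$ nonzero entries, and at most $d$ in any row or column. Therefore
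$$\|\hat R_1^TH+H\hat R_2-\hat R_1^TH\hat R_2\|_\infty\lesssim(d\lambda+D\lambda^2)\epsilon.$$

Write the diagonal of $S_1^\circ HS_2^\circ$ as $y+y'$, where
$$y_a=(\Sigma_1HS_2^\circ+\Delta_1^\circ H\Sigma_2)_{aa},\qquad y_a'=(\Delta_1^\circ H\Delta_2^\circ)_{aa}.$$
Since $\|\Delta_k^\circ\|_\infty\lesssim\lambda_0$, we have $\|y'\|_\infty\lesssim D\lambda^2\epsilon$. The restrictions of $S_2^\circ e_a$ and $\Delta_1^\circ e_a$ to $J$ have length $O(1+\sqrt D\lambda_0)=O(1)$. Thus
$$|y_a|\lesssim\|H^T\Sigma_1e_a\|_2+\|H\Sigma_2e_a\|_2,$$
and summing squares gives $\|y\|_2\lesssim\|H\|_F\lesssim\sqrt D\epsilon$.

Passing from $\Gamma$ to $G$ changes $\tilde E_a$ and $\tilde E_a^{-1}$ by $O(|y_a|+|y_a'|)$. By (A4) and the Cauchy–Schwarz inequality, each entry of the first two terms of $\Pi$ changes by $O(\lambda\|y\|_2+\|y'\|_\infty)$.

As $\sqrt D\lambda\le1$, these bounds give $\|\Pi(G)-\Pi(\Gamma)\|_\infty\lesssim\kappa\lambda\epsilon$. The lemma follows because $\psi$ and $1/\psi$ are Lipschitz in $z$ and the entries of $U$ and $V$ are bounded. ∎

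We now show by induction that the support of $G_t$ is contained in that of $\Gamma$ and that $\|G_t-\Gamma\|_\infty\le2\tau_t$. This holds for $t=0$ because $\tau_0\ge\sqrt n$. If it holds for $t-1$, Lemmas A4 and A5 give
$$\|F(G_{t-1})-\Gamma\|_\infty\le\lambda/2+C\kappa\lambda\cdot4\tau_t\le\tau_t.$$
Thresholding then removes every entry outside the support of $\Gamma$ and adds an error of at most $\tau_t$. This completes the induction.

In particular, $\|\tilde\Gamma-\Gamma\|_\infty\le2\lambda$. One more application of the two lemmas gives $\|\hat E-E\|_\infty\lesssim\lambda$ and
$$\hat\Gamma_{ij}-\Gamma_{ij}=\langle Q_1,\Delta_1\rangle-\langle Q_2,\Delta_2\rangle+O(\kappa\lambda^2).\tag{A6}$$

### A.4. Proof of Part (a)

*The variance is nondegenerate.* The matrices $Q_k$ depend only on the first three blocks of the two classes, and $\|Q_k\|_*\lesssim1$. Equation (3) gives $\Sigma_1B_1=E^{-1}\Sigma_2$ and $\Sigma_2B_2=E\Sigma_1$. Hence
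$$\Sigma_1Q_1\Sigma_1=(I-R_1)W(I-R_2)^TE^{-1},\qquad\Sigma_2Q_2\Sigma_2=E(I-R_1)W(I-R_2)^T.$$
The matrix $W$ has at most three nonzero entries, all bounded, so $(I-R_1)W(I-R_2)^T=W+O(\lambda)$ entrywise. As $W_{ij}=1$ and $W_{ji}=0$, the $(i,j)$ entry of $\Sigma_k(Q_k+Q_k^T)\Sigma_k$ is bounded away from zero. It follows that $\mathcal V(Q_k,\Sigma_k)\asymp1$.

Conditionally on the first three blocks, define
$$\sigma_{ij}^2=\sum_k\frac{\operatorname{var}(Z^{(k)T}Q_kZ^{(k)})}{N_k},$$
$$\eta_{ij}=\frac1{\sigma_{ij}}\sum_k\frac{(-1)^{k+1}}{N_k}\sum_{l\in\mathcal I_5}\big(Z_l^{(k)T}Q_kZ_l^{(k)}-\mathbb EZ^{(k)T}Q_kZ^{(k)}\big).$$
By Lemma A2(a), $\sigma_{ij}^2\asymp1/n$. Thus $\eta_{ij}$ is a standardized sum of independent variables, each of which has variance of order one and bounded sub-exponential norm after multiplication by $\sqrt n$. Bernstein's inequality gives $|\eta_{ij}|\lesssim\sqrt L$ with high probability.

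*The variance is well estimated.* Let $H=\tilde\Gamma-\Gamma$, so that $\|H\|\le2d\lambda$. For a column $v$ of $V$, the plug-in error in $B_1v$ is
$$y=(\hat E-E)v-HS_2v-\Gamma\Delta_2v.$$
The first term has $\|\cdot\|_\lambda$ norm $O(\lambda)$. The restriction of $S_2v$ to $J$ has bounded length, so the other two terms have lengths $O(d\lambda)$ and $O(\sqrt D\lambda)$. They are supported on $J$, and $\lambda|J|^{1/2}\lesssim1$. Hence $\|y\|_\lambda\lesssim\kappa\lambda$, and Lemma A2(c) gives $(y^TS_1y)^{1/2}\lesssim\kappa\lambda$.

The quantity $\mathcal V(Q_1,\Sigma_1)$ is a fixed polynomial in the entries of $W$ and the $\Sigma_1$-inner products of $u_i,u_j,B_1v_i,B_1v_j$. These arguments are bounded. By the preceding estimate, Lemma A2(b) and $\|\hat E-E\|_\infty\lesssim\lambda$, each is estimated with error $O(\kappa\lambda)$. The same argument applies to class 2. Together with Lemma A2(a), this gives
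$$\hat\sigma_{ij}/\sigma_{ij}=1+O(\kappa\lambda).\tag{A7}$$
In particular, $b_{ij}/\hat\sigma_{ij}\asymp\sqrt n$.

*Conclusion.* Combine (2), (A6), (A7) and Lemma A2(b), and note that $\sqrt L\le\sqrt n\lambda$. On an event $\mathcal G$ of probability at least $1-C/n$,
$$\max_{i<j}\Big|T_{ij}-\frac{b_{ij}}{\hat\sigma_{ij}}\delta_{ij}-\eta_{ij}\Big|\lesssim\kappa\lambda\sqrt L+\sqrt n\kappa\lambda^2\lesssim r_n.\tag{A8}$$
By the Berry–Esseen theorem, the conditional distribution function of $\eta_{ij}$ is within $O(n^{-1/2})$ of $\Phi$. Since $r_n\ge n^{-1/2}$, this proves (7). ∎

### A.5. Proof of Part (b)

Lemma A3 gives $\|u_a-\Omega_1e_a\|_2+\|v_a-\Omega_2e_a\|_2=o_p(1)$ for $a\in\{i,j\}$. Let $W_0$ be $W$ with $(U,V)$ replaced by $(\Omega_1,\Omega_2)$. Since $B_1\Omega_2=\Omega_1E^{-1}$ and $B_2\Omega_1=\Omega_2E$, we have, in Frobenius norm,
$$Q_1=\Omega_1W_0E^{-1}\Omega_1+o_p(1),\qquad Q_2=\Omega_2EW_0\Omega_2+o_p(1).$$

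Take $\tilde X\sim N(0,\Sigma_k)$ and $\varepsilon=\Theta_k^{-1}\Omega_k\tilde X$. The variables $\varepsilon_i,\varepsilon_j$ are standard normal with correlation $-\rho^{(k)}_{ij}$. In either class, the quadratic form of the leading matrix at $\tilde X$ is
$$\varepsilon^T\Theta_1W_0\Theta_2\varepsilon=b_{ij}\big(\varepsilon_i\varepsilon_j+\tfrac12\rho_{ij}^{(2)}\varepsilon_i^2+\tfrac12\rho_{ij}^{(1)}\varepsilon_j^2\big).$$
For a standard normal pair with correlation $-\rho$,
$$\operatorname{var}\{\varepsilon_i\varepsilon_j+\tfrac\rho2(\varepsilon_i^2+\varepsilon_j^2)\}=(1-\rho^2)^2.\tag{A9}$$
We have $\delta_{ij}\to0$ and $N_k/n_k\to1$, and (1) keeps $|\rho^{(k)}_{ij}|$ away from one. Lemma A2(a) and (A7) therefore yield
$$\hat\sigma_{ij}^2/b_{ij}^2=\{1+o_p(1)\}\sum_k\{1-(\rho_{ij}^{(k)})^2\}^2/n_k.$$
Since $\sqrt n\delta_{ij}$ is bounded, (8) follows from (7). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

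**Proof of Theorem 2.** We use Cramér's moderate deviation theorem [23]. A standardized sum $\eta$ of $N$ independent centered variables, with uniformly bounded sub-exponential norms and variances bounded below, satisfies
$$P(|\eta|\ge t)=2\{1-\Phi(t)\}\{1+o(1)\}$$
uniformly for $0\le t\le t_N$, whenever $t_N=o(N^{1/6})$.

Since $r_n\ge L/\sqrt n$, the hypothesis gives $\sqrt L=o(n^{1/6})$. Put $x_l=\alpha l/(p_*h_*)$. The two-sided normal critical values for $x_1,\dots,x_{p_*}$ are $O(\sqrt L)$. Shifting them by $O(r_n)$ multiplies their tail probabilities by $1+o(1)$. By (A8), uniformly over true nulls and $l\ge1$,
$$\pi_l:=P(P_{ij}\le x_l,\ \mathcal G)\le\{1+o(1)\}x_l .$$

We now follow [17]. If $H_{0ij}$ is rejected and $l$ is the smallest positive index with $P_{ij}\le x_l$, then $\hat l\ge l$. With $\pi_0=0$, the contribution of this hypothesis to the FDR on $\mathcal G$ is therefore at most
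$$\sum_{l=1}^{p_*}\frac{\pi_l-\pi_{l-1}}l=\sum_{l<p_*}\frac{\pi_l}{l(l+1)}+\frac{\pi_{p_*}}{p_*}\le\{1+o(1)\}\frac{\alpha}{p_*}.$$
Summing over the true nulls and adding $P(\mathcal G^c)$ proves FDR control.

On $\mathcal G$ we also have $|T_{ij}|\ge c\sqrt n|\delta_{ij}|-C\sqrt L$ for all pairs. Hence $P_{ij}\le x_1$ whenever $|\delta_{ij}|$ exceeds a sufficiently large multiple of $\sqrt{L/n}$. ∎

**Proof of Proposition 1.** Omit the class subscript. By Lemma A2(b), $\Omega e_a$ is feasible when $A$ is large. The error $x=(\check U-\Omega)e_a$ then satisfies
$$\|x\|_1\le2\sqrt{s+1}\,\|x\|_2,\qquad x^TS^\dagger x\le2\lambda\|x\|_1.$$
Since $\lambda\sqrt{s+1}\to0$, Lemma A2(c) gives $x^TS^\dagger x\gtrsim\|x\|_2^2$. Thus $\|x\|_2\lesssim\lambda\sqrt{s+1}$.

The matrix $\check U$ does not depend on $\mathcal I_5$. By Lemma A2(b), entrywise,
$$\check\Omega-\Omega=-\check U^T\Delta\check U-(\check U-\Omega)^T\Sigma(\check U-\Omega)=-\Omega\Delta\Omega+O_p\{(s+1)\lambda^2\}.$$
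Taylor expansion gives $\check\rho_{ij}-\rho_{ij}=\langle Q,\Delta\rangle+o_p(n^{-1/2})$, where $\|Q\|_*\lesssim1$ and $\tilde X^TQ\tilde X$ is the quadratic form in (A9). Lemma A2(a,b) and the central limit theorem complete the proof. ∎

## Appendix C. Proof of Theorem 3

We adapt the hidden-neighborhood mixture of Ren et al. [6] to two classes. We specify centered Gaussian models through their precision matrices; standardizing the coordinates does not change the partial correlations.

Choose a set $\mathcal C\subset\{3,\dots,p\}$ of size $\ell$. Let $\chi\in\{0,1\}^{p-2}$ indicate a uniformly random $q$-element subset of $\mathcal C$, common to the two classes. With $\mathbf 1=(1,1)^T$, consider
$$\Omega_\chi^{(k)}=\begin{pmatrix}I_2&-\gamma_k\mathbf 1\chi^T\\-\gamma_k\chi\mathbf 1^T&K_k\end{pmatrix},\qquad\Omega_*^{(k)}=\begin{pmatrix}I_2-t_k\mathbf 1\mathbf 1^T&0\\0&K_k\end{pmatrix}.$$
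Here $K_k$ has unit diagonal, the submatrix of $K_k^{-1}$ on $\mathcal C$ equals $c_kI$, and $t_k=c_kq\gamma_k^2$. Put
$$\gamma^2=\min\left\{\frac1{100q},\ \frac{\log\{1+\ell/(2q^2)\}}{16Mn}\right\}.$$
We use two choices of the remaining parameters.

1. Take $\ell=p-2$, $q=d$, $K_1=K_2=I$, $\gamma_1=\gamma$ and $\gamma_2=0$. Under $\Omega_\chi$, the differential network has $2d$ edges and maximum degree $d$.
2. Take $\ell=D-1$, $q=\min(s,\lfloor\sqrt\ell\rfloor)$, $\gamma_1=\gamma_2=\gamma$ and $K_1=I$. Match each node of $\mathcal C$ with its own partner in $\{3,\dots,p\}\setminus\mathcal C$. Let $K_2$ have off-diagonal entries $1/2$ on this matching and zero elsewhere, so that $c_1=1$ and $c_2=4/3$. Under $\Omega_\chi$, the differential network is the matching, and the individual degrees are at most $\max(q,3)\le s$.

Under $\Omega_*$, the differential network consists of the edge $(1,2)$ and, in the second case, the matching. Since $q\gamma^2\le1/100$, all the precision matrices have eigenvalues in $[1/3,5/3]$. The corresponding correlation matrices then have eigenvalues in $[1/5,5]$. All the models therefore belong to $\mathcal P(s,d,D)$.

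Under $\Omega_\chi$ we have $\delta_{12}=0$. Under $\Omega_*$ we have $\rho^{(k)}_{12}=t_k/(1-t_k)$, so
$$|\delta_{12}|\ge|t_1-t_2|\ge q\gamma^2/3.$$

By the Schur complement formula, $(X_1,X_2)$ has the same law under $\Omega^{(k)}_\chi$ and $\Omega^{(k)}_*$. The variance of $y=X_1+X_2$ is $2/(1-2t_k)\le3$. Given $(X_1,X_2)$, the other coordinates have law $N(\gamma_kyK_k^{-1}\chi,K_k^{-1})$ in the first model and $N(0,K_k^{-1})$ in the second. The likelihood ratios for one observation therefore satisfy
$$\mathbb E_*(\mathcal L_\chi\mathcal L_{\chi'})=\mathbb E\exp(c_k\gamma_k^2y^2\chi^T\chi')\le(1-8\gamma^2\chi^T\chi')^{-1/2}\le\exp(8\gamma^2\chi^T\chi').$$

There are at most $2Mn$ observations. For independent $\chi,\chi'$, the overlap $\chi^T\chi'$ is hypergeometric, and its moment generating function is at most that of the binomial law with parameters $q$ and $q/\ell$ [24]. Let $\bar P$ be the null mixture of the laws of the full data. Then
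$$\mathbb E_*\Big(\frac{d\bar P}{dP_*}\Big)^2\le\exp\Big\{\frac{q^2}{\ell}\big(e^{16Mn\gamma^2}-1\big)\Big\}\le e^{1/2}.$$
The total variation distance between $\bar P$ and $P_*$ is thus at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. The two error probabilities of any test sum to at least $1/2$.

The first choice of parameters gives $q\gamma^2\gtrsim\min\{1,d\log(1+p/d^2)/n\}$. The second gives $q\gamma^2\gtrsim\min\{1,\min(s,\sqrt D)/n\}$. Using whichever is larger proves the theorem. ∎
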